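# A Square-Root Law for Hiding Aggregation Rules in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) server can respond to tailored Byzantine attacks by drawing its aggregation rule at random from a public set of $M$ candidates, or by hiding the candidates as well. Zhao et al. asked how much the second, black-box, option gains. We determine the gain, optimizing over all aggregation rules and all attacks. Suppose that honest updates are Gaussian in $\mathbb R^d$, a fraction $\delta$ of the $n$ clients is Byzantine, and attacks must have a small impact on every fixed bounded loss. We prove that publishing a set of $M$ rules adds

$$\delta d/\sqrt M$$

to the best error attainable by a black-box server. For $n\ge d$ this holds for every $M$. For $n<d$ it holds until $M$ approaches the number of Byzantine clients, where the extra error disappears abruptly. The bounds are tight up to a factor $O(\sqrt{\log(e/\delta)})$. For fixed small $\delta$, secrecy is therefore worth a factor $\Theta(\sqrt d)$, and a public candidate set needs $\Theta(\min\{n,d\})$ rules to recover it. Below that size, there are problems on which a black-box server keeps its loss under $0.01$ while every white-box server can be driven above $0.99$. No limit is placed on the server's memory or computation.

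## 1 Introduction

In federated learning, a server combines the updates of many clients, some of which may be malicious. Robust rules such as Krum [2] and the coordinate-wise median [3] limit how far these clients can move the aggregate. Attackers who know the rule can, however, optimize their updates against it [4, 5].

One response is to make the rule unpredictable. MixTailor [6] samples it from a candidate set. Zhao et al. [1] distinguish three servers: one with a known rule, one that samples from a known candidate set, and a *black-box* server whose candidate set is hidden too. Their experiments favor the third. Their explanation is that an uninformed attacker obtains the average impact of its attacks, while an informed one obtains the maximum.

That comparison does not show a strict advantage, and it leaves open whether better public rules could remove any advantage. Two facts suggest that they might. For convex measures of error, averaging the rules is always at least as good as sampling one secretly. For binary prediction at a target point, Chornomaz et al. [7] proved that revealing the learner's coins costs nothing. We therefore ask: *can a black-box server achieve something that no white-box server can, and how does the gap depend on the size of the public candidate set?*

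We use the metric of the experiments in [1], the *negative impact* of an attack, and require it to be small for every bounded loss. This includes nonconvex losses such as test error or the success of a backdoor, which the server may be unable to evaluate. We then determine how accurate the aggregate can be.

Our main result is a square-root law (Theorem 3). Its lower bound is an attack on an arbitrary set of $M$ public rules (Theorem 1). The rules may be discontinuous, randomly generated, and sampled with weights that depend on the updates. The loss is fixed before the rules are generated. Even so, the attackers steer almost all of the sampling weight onto bad models. The upper bound is a set of $M$ rules that share a randomly chosen center (Theorem 2).

## 2 Preliminary

**Federated Learning.** We study one aggregation. The server receives reports $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, with mean $\bar x$, and outputs $Y\in\mathbb R^d$.

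**Byzantine Robustness.** The $(h,\alpha)$-robustness used in [1] bounds the squared distance from $Y$ to the honest mean. It does not control *which* nearby model the attackers obtain. Negative impact measures this second effect: it is the loss under attack minus the loss without attack. We compare a server with its own unattacked output and account for its accuracy separately.

**Byzantine Attacks in FL.** The attackers see all honest reports and replace at most $h$ of them, in positions of their choice. We write $\operatorname{dist}(x,x')$ for the number of positions in which $x$ and $x'$ differ. Throughout,

$$1\le h\le n/4,\qquad \delta=h/n,\qquad L=\log(e/\delta).$$

**Assumptions.** The honest reports $X=(X_1,\dots,X_n)$ are independent samples from $\mathcal N(\theta,I_d)$, with $\theta\in\mathbb R^d$ unknown. All rules and losses are Borel. The suprema and distances below are then universally measurable.

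## 3 Byzantine Robustness in FL with Public and Hidden Rules

### 3.1 Attack and Defense Model

A *server* has a public random seed $\omega$, independent of the data. For each $\omega$ and $x$, it has an output distribution $Q_{\omega,x}$. The attackers know $\omega$ and the map $Q$. They do not know the coins used to draw $Y\sim Q_{\omega,x}$.

- An **$M$-rule server** is one for which each $Q_{\omega,x}$ is supported on at most $M$ points. This covers a white-box server that publishes $\mathcal{AGR}_1,\dots,\mathcal{AGR}_M$ and secretly samples one. Both the rules and their weights may depend on $\omega$ and $x$.
- A **black-box server**, written $M=\infty$, has no such restriction. It may draw its rules secretly from any distribution.

A *problem* is a pair $(\theta,\ell)$ with $\ell:\mathbb R^d\to[0,1]$. It is fixed before $\omega$ and $X$ are drawn, and it is known to the attackers but not to the server. Writing $Q(\ell)=\int\ell\,dQ$, define

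$$\text{clean loss}=\mathbb E\,Q_{\omega,X}(\ell),\qquad \text{attacked loss}=\mathbb E\sup_{\operatorname{dist}(x',X)\le h}Q_{\omega,x'}(\ell).$$

The server's *negative impact* is the supremum, over problems, of the attacked loss minus the clean loss. Its *failure probability at radius $R$* is $\sup_\theta\Pr(\|Y-\theta\|>R)$ without attack.

A server is **$(R,\beta)$-safe** if both quantities are at most $\beta$. Such a server is also within $R$ of $\theta$ under attack, with probability at least $1-2\beta$. For fixed $\beta$, let $R_M$ be the infimum of the radii at which a safe $M$-rule server exists.

### 3.2 Static Defense Strategies

A static white-box server is the case $M=1$. For convex losses, it is already as good as any black-box server.

**Proposition 1.** *Suppose that each $Q_{\omega,x}$ has a mean $A(\omega,x)$. For every nonnegative convex loss, the attacked loss of the single public rule $A$ is at most that of $Q$.*

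Indeed, Jensen's inequality gives $\ell(A(\omega,x'))\le Q_{\omega,x'}(\ell)$ for every $x'$. In particular, the expected squared-distance coefficient analyzed in [1] is matched by one public rule. Without resource limits, any advantage of secrecy must come from nonconvex losses.

### 3.3 Dynamic Defense Strategies

The black-box rate will turn out to be

$$\rho=\sqrt{d/n}+\delta\sqrt d+\sqrt{\delta d\min\{1,d/n\}}.$$

We first give the attack and then the matching defense. The proofs are in Appendix B.

**Theorem 1 (Attack Analysis).** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $M\in\mathbb N\cup\{\infty\}$ and $R>0$ satisfy one of these conditions:*

*(a) $R\le c\rho$;*

*(b) $R\le c\,\delta d/\sqrt M$, and either $n\ge d$ or $M\le h/\sqrt L$.*

*Then there is a distribution over problems, depending only on $n,d,h,M,R,\gamma$, such that on average over it:*

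1. *every server has clean loss at most $\gamma$ plus its failure probability at radius $R$;*
2. *every $M$-rule server has attacked loss at least $1-\gamma$.*

*The losses take values in $\{0,1\}$ and are constant on the cubes of a grid of side $R/\sqrt d$.*

The idea behind (b) is as follows. An accurate aggregate is correlated with its inputs, so a linear test can detect whether a given random set of $k\approx(Rn/d)^2$ reports was used. We let the loss equal $1$ when this test detects $k$ *phantom* reports that nobody submitted. We also let it equal $1$ on a sparse random set of models.

Submitting the phantom reports would take $k$ Byzantine clients. It suffices, however, to submit any input whose $M$ outputs either agree with outputs on the phantom input or lie in the sparse set. A planting argument shows that such inputs have probability $e^{-O(M)}$, whatever the rules are. By concentration of measure, one of them is within $O(\sqrt{kM})$ replacements of the honest input. Setting $h\approx\sqrt{kM}$ gives $R\approx\delta d/\sqrt M$.

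**Theorem 2 (Robustness Analysis).** *For every $\beta\in(0,1)$ there is $C$ such that the following servers exist. Both sample their rules uniformly.*

*(a) For every $M\le\min\{h,d\}$, there is an $(R,\beta)$-safe $M$-rule server with*

$$R=C\left(\sqrt{d/n}+\sqrt L\,\frac{\delta d}{\sqrt M}\right).$$

*(b) If $\delta\le\beta/2$, there is a $(C\sqrt{\delta d},\beta)$-safe server with $\lceil h/\beta\rceil$ rules.*

In (a), the public seed selects a center at distance about $\delta d/M$ from the honest mean. Each possible center carries its own $M$ noise vectors, about $\sqrt M$ times longer than this distance. The attackers may change the center, but they can reach only about $e^{\eta M}$ centers, for a small constant $\eta$. For a fixed loss, a center has an unusual average loss with probability $e^{-\Omega(M)}$. Thus no reachable center helps them.

### 3.4 Public Candidate Sets versus Black-box Servers

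Write $A\approx B$ if $cB\le A\le C\sqrt L\,B$, where $c,C>0$ depend only on $\beta$.

**Theorem 3 (Square-Root Law).** *Fix $\beta\in(0,1/2)$ and let $\delta\le\beta/2$. Then $R_\infty\approx\rho$, and*

$$R_M\approx\rho+\frac{\delta d}{\sqrt M}\qquad\text{if } n\ge d\ \text{ or }\ M\le h/\sqrt L.$$

*Moreover, $R_M\approx\rho$ for all $n,d$ once $M\ge\lceil h/\beta\rceil$.*

For $n\ge d$, the error decreases as $1/\sqrt M$ and reaches the black-box level by $M=\min\{h,d\}$. For $n<d$, there is also a drop by a factor of order $\sqrt{d/n}$, up to powers of $L$, between $M=h/\sqrt L$ and $M=\lceil h/\beta\rceil$.

For fixed $\delta$, the rates are tight up to constants:

| Server | Optimal error |
|---|---|
| One public rule | $\Theta(d)$ |
| $M\le c\min\{n,d\}$ public rules | $\Theta(d/\sqrt M)$ |
| $M\ge C\min\{n,d\}$ public rules | $\Theta(\sqrt d)$ |
| Black-box | $\Theta(\sqrt d)$ |

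The separation also holds for the loss itself, with no accuracy requirement on the white-box server.

**Corollary 4.** *Fix $\gamma\in(0,1/2)$ and $0<\delta\le\gamma/6$. There is $c>0$ such that the following holds whenever $M\le c\min\{n,d\}$. On some distribution over problems, known to all parties, a black-box server has attacked loss at most $\gamma$, while every $M$-rule server has attacked loss at least $1-\gamma$.*

The lower bounds also cover interactive training. Give client $i$ the objective $\frac12\|y-x_i\|^2$, and let Byzantine clients follow the protocol with false data. A protocol with any number of rounds, whose secret coins take at most $M$ values in total, is then an $M$-rule server. A fresh draw from $M$ rules in each of $T$ rounds counts as $M^T$ values.

## 4 Related Works

**Randomization and Poisoning.** The comparison studied here comes from [1, 6]. Public and private coins under targeted poisoning were studied in [7–9]. The equivalence in [7] concerns one binary prediction, whereas Corollary 4 concerns the released model. Differential privacy and noise addition bound the impact of poisoning when the noise is secret [10, 11]. Theorem 2(b) is the familiar subsampling or partitioning defense [8, 12].

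**Stability and Limited Randomness.** The endpoints of Theorem 3 have close relatives. Iverson et al. [13] study the empirical sensitivity of Gaussian mean estimators, with rate $\delta+\sqrt{\delta d/n}$. For $n\ge d$, the last two terms of $\rho$ are $\sqrt d$ times this rate. The term $\delta d$ at $M=1$ matches the cost of private mean estimation with privacy parameter $1/h$ [14]. The gap between $\sqrt d$ and $d$ parallels the gap between separating and padded random partitions of Euclidean space [15, 16]. Random bits have been counted for privacy and replicability [17, 18] and for adaptive data analysis [19]. To our knowledge, neither the attack on arbitrary sets of $M$ rules nor the matching dependence on $M$ was known.

**Proof Techniques.** Our correlation tests adapt tracing attacks from privacy [20]. Concentration of measure was used for poisoning in [21]. Lemma 3 is the planting identity used by Mossel, Niles-Weed, Sun and Zadik [22] to prove the spread lemma of [23]. The defense uses correlated sampling, as in [24], and extends a mechanism from typical inputs to all inputs, in the spirit of [25].

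## 5 Conclusions

Hiding the candidate set gives an advantage that no design of a small public set can recover. Publishing $M$ rules costs $\delta d/\sqrt M$ in accuracy.

Several questions remain. Our bounds differ by $\sqrt L$, and for $n<d$ they locate the drop only within $h/\sqrt L<M\le\lceil h/\beta\rceil$. We do not give efficient implementations of the attack or of Theorem 2(a). The hard losses are constructed for the proof, so particular models may be easier to protect. Finally, our servers have no trusted root dataset.

## Appendix A: The Shared-Center Defense

Throughout the appendices, $g$ denotes a standard Gaussian vector in $\mathbb R^d$.

Fix a small $\gamma>0$ and a large constant $C_0=C_0(\gamma)$. Put

$$s=\frac{C_0\,\delta\sqrt{dL}}{M},\qquad \kappa_1=\frac{4h\sqrt{dL}}{\gamma},\qquad \kappa_2=\frac{\sqrt{2h}\,(\sqrt d+2\sqrt{hL})}{\gamma}.$$

For an input $u$ and $D\subseteq[n]$, define

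$$S_D(u)=\sum_{i\in D}(u_i-\bar u),\qquad F_u(v)=\max_{|D|\le2h}|\langle S_D(u),v\rangle|.$$

Call $u$ *regular* if $\mathbb E_gF_u(g)<\kappa_1$ and $\max_{|D|\le2h}\|S_D(u)\|<\kappa_2$. Call $z\in\mathbb R^d$ *compatible* with $u$ if $F_u(z-\bar u)<s\kappa_1/\gamma^2$. Let $q_u$ be the density of $\mathcal N(\bar u,s^2I)$, and set

$$f_x(z)=\sup\{q_u(z):\ u\text{ regular},\ \operatorname{dist}(u,x)\le h,\ z\text{ compatible with }u\}.$$

The supremum of the empty set is $0$. The function $f$ is lower semicontinuous in $(x,z)$, hence Borel.

**Algorithm 1.**

1. The public seed is a Poisson process of points $(z,t,\xi_1,\dots,\xi_M)$. Its intensity is Lebesgue measure in $(z,t)\in\mathbb R^d\times(0,\infty)$. The marks $\xi_j$ are independent standard Gaussian vectors.
2. On input $x$, accept the points with $t\le f_x(z)/\gamma$.
3. Select the accepted point with the least $t$, and set $\mathcal{AGR}_j(x)=z+s\sqrt M\,\xi_j$. If there is no unique such point, all rules return $0$.
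4. Output $\mathcal{AGR}_j(x)$ for a secret uniform $j\in[M]$.

## Appendix B: Detailed Derivations

We assume $\gamma\le1/10$ and prove bounds with error $O(\gamma)$, where the implicit constant is absolute. Rescaling $\gamma$ gives the stated results. Other constants may depend on $\gamma$.

We use the following standard facts; see [26] for the concentration inequalities. A random variable $Z$ is *$v$-subgaussian* if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{v\lambda^2/2}$ for all real $\lambda$.

**(F1)** Each of the events $\|g\|^2\le\gamma^2d/e$, $\|g\|^2>d/\gamma$ and $|\langle u,g\rangle|>\|u\|/\sqrt\gamma$ has probability at most $\gamma$.

**(F2)** The total variation distance between $\mathcal N(u,\tau^2I)$ and $\mathcal N(u',\tau^2I)$ is at most $\|u-u'\|/(2\tau)$.

Consequently, let $z\sim\mathcal N(0,\Lambda^2I)$ be independent of $W$, and let $u(W)$ be integrable. For large $\Lambda$, the law of $(z+u(W),W)$ is within total variation $\gamma$ of that of $(z,W)$. We call such a prior on $z$ *wide*. The required $\Lambda$ will never depend on the server.

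**(F3)** An $a$-Lipschitz function of $g$ is $a^2$-subgaussian. A function of $m$ independent variables that changes by at most $1$ when one variable changes is $(m/4)$-subgaussian.

**(F4)** Suppose that every function that is $1$-Lipschitz for $\operatorname{dist}$ is $v$-subgaussian under $\mu$. If $\mu(\mathcal E)\ge e^{-K}$, then

$$\mathbb E_{X\sim\mu}\operatorname{dist}(X,\mathcal E)\le\sqrt{2vK}.$$

This follows by applying the lower-tail bound to $\operatorname{dist}(X,\mathcal E)$, which vanishes on $\mathcal E$.

### B.1 Proof of Theorem 1

Round the server's output to the countable grid $\mathcal Y=(R/\sqrt d)\mathbb Z^d$. This moves it by at most $R/2$ and does not enlarge its support. We work with the rounded server and construct losses on $\mathcal Y$. Composing them with the rounding map gives losses for the original server.

Put $r=2R$, and let $\varphi$ be the original server's failure probability at radius $R$. The rounded server has failure probability at most $\varphi$ at radius $r$.

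#### Step 1: The sampling error

Suppose $r\le\gamma\sqrt{d/(en)}$. Take a wide prior on $\theta$ and the loss $\mathbf 1\{\|y-\theta\|>r\}$.

The vector $\varepsilon=\bar X-\theta\sim\mathcal N(0,I/n)$ is independent of the residuals $X_i-\bar X$. By (F2), at a cost of $\gamma$ in probability, we may treat it as independent of $(X,Y)$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence

$$\Pr(\|Y-\theta\|\le r)\le\Pr(\|\varepsilon\|\le r)+\gamma\le2\gamma.$$

Both conclusions hold without an attack. From now on, assume

$$r>\gamma\sqrt{d/(en)}.\tag{1}$$

#### Step 2: Two experiments with phantom inputs

Each experiment generates a mean $\theta$, a set $H\subseteq\mathcal Y$, an honest input $X$ and a phantom input $X^*$, all independently of the server. Given $(\theta,H)$, the input $X$ has the honest law. Let $Y$ and $Y^*$ be the server's outputs on $X$ and $X^*$.

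**Global experiment.** Put $\sigma=4\gamma^{-7/2}r/d$. Draw $z$ from a wide prior, and draw $\theta,\theta^*$ independently from $\mathcal N(z,\sigma^2I)$. Let $X$ and $X^*$ be Gaussian samples with means $\theta$ and $\theta^*$. Set

$$H=\{y:\ \|y-\theta\|>r\ \text{ or }\ \|y-\theta^*\|<\|y-\theta\|\}.$$

**Lemma 1.** *For every server, $\Pr(Y\in H)\le\varphi+O(\gamma)$ and $\Pr(Y^*\notin H)=O(\gamma)$.*

*Proof.* Let $\Delta=\theta^*-\theta\sim\mathcal N(0,2\sigma^2I)$. For fixed $u$ with $\|u\|\le r/\gamma$ and either sign,

$$\Pr(\|u\pm\Delta\|\le\|u\|)\le2\gamma.\tag{2}$$

Indeed, write $\Delta=\sqrt2\sigma g$. The event requires $\sigma\|g\|^2\le\sqrt2|\langle u,g\rangle|$. By the choice of $\sigma$, this forces the first or third event in (F1).

By (F2), we may treat $\Delta$ as independent of $u=Y-\theta$. Applying (2) when $\|u\|\le r$ gives the first claim.

For the second, treat $\Delta$ as independent of $u=Y^*-\theta^*$. The event $Y^*\notin H$ says that $\|u+\Delta\|\le\min\{r,\|u\|\}$. If $\|u\|\le r/\gamma$, use (2). Otherwise, the component of $\Delta$ along $-u$ must lie in $[\|u\|-r,\|u\|+r]$. A centered one-dimensional Gaussian density is at most $1/(4t)$ at $t>0$, so this has probability at most $\gamma$. ∎

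**Local experiment.** Let $0<k\le n/2$. Draw $\theta$ from a wide prior and a Gaussian sample $X^*$ with mean $\theta$. Let $I\subseteq[n]$ contain each index independently with probability $k/n$. Obtain $X$ by redrawing the reports in $I$. Set

$$w=\sum_{i\in I}(X_i^*-\theta),\qquad H=\{y:\ \|y-\theta\|>r\ \text{ or }\ |\langle y-\theta,w\rangle|>r\sqrt{k/\gamma}\}.$$

Given $\theta$, the input $X$ is independent of $w$, and $w$ has mean zero and covariance $kI_d$. Chebyshev's inequality gives

$$\Pr(Y\in H)\le\varphi+\gamma.\tag{3}$$

Define $a_i=\langle Y^*-\theta,X_i^*-\theta\rangle/r$.

**Lemma 2.** *For each $b\ge1$ there is $c_1=c_1(\gamma,b)>0$ such that, for every server:*

*(i) if $r\le c_1d\sqrt k/(n\sqrt{1+d/n})$, then $\Pr(Y^*\notin H)=O(\gamma)$;*

*(ii) if $r\le c_1d\sqrt k/n$, then $\Pr(Y^*\notin H,\ \max_i|a_i|\le b\sqrt k)=O(\gamma)$.*

*Proof.* With $\varepsilon=\bar X^*-\theta$, we have

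$$\sum_i a_i=\frac nr\left(\|\varepsilon\|^2+\langle Y^*-\bar X^*,\varepsilon\rangle\right).$$

As in Step 1, we may treat $\varepsilon$ as independent of $Y^*-\bar X^*$. By (F1), outside an event of probability $O(\gamma)$,

$$\frac{\gamma^2d}{en}\le\|\varepsilon\|^2\le\frac d{\gamma n},\qquad |\langle Y^*-\bar X^*,\varepsilon\rangle|\le\frac{\|Y^*-\bar X^*\|}{\sqrt{\gamma n}}.$$

We need only consider $\|Y^*-\theta\|\le r$. Then (1) gives $\|Y^*-\bar X^*\|\le Cr$, so

$$\sum_i a_i\ge\frac{\gamma^2d}{er}-C\sqrt n.\tag{4}$$

Condition on such a triple $(\theta,X^*,Y^*)$, which is independent of $I$. The sum

$$S=\sum_{i\in I}a_i=\langle Y^*-\theta,w\rangle/r$$

has independent terms, mean $m=(k/n)\sum_i a_i$, and variance $\tau^2\le(k/n)\sum_i a_i^2$.

In both cases $d/r\ge\sqrt n/c_1$, so the first term of (4) dominates when $c_1$ is small. For any prescribed constant $A$, a small enough $c_1$ therefore gives

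$$m\ge A\sqrt{k(1+d/n)}\ \text{ in case (i)},\qquad m\ge A\sqrt k\ \text{ in case (ii)}.$$

Take $A\ge2/\sqrt\gamma$. The event $Y^*\notin H$ requires $|S|\le\sqrt{k/\gamma}\le m/2$. By Chebyshev's inequality, its conditional probability is at most $4\tau^2/m^2$.

For (i), $\sum_i a_i^2$ is at most the squared operator norm of the matrix with rows $X_i^*-\theta$. That norm has expectation at most $\sqrt n+\sqrt d$. Outside another event of probability $\gamma$, we thus have $\tau^2\le Ck(1+d/n)$. A large $A$ proves (i).

For (ii), the Chebyshev bound suffices if $\tau\le m\sqrt\gamma/2$. Otherwise $\tau\ge A\sqrt{k\gamma}/2$. The centered terms of $S$ are bounded by $b\sqrt k$. By the Berry–Esseen theorem, the distribution function of $S$ is within $b\sqrt k/\tau$ of that of $\mathcal N(m,\tau^2)$. Hence, for large $A$,

$$\Pr\big(|S|\le\sqrt{k/\gamma}\big)\le\frac{\sqrt{k/\gamma}+2b\sqrt k}{\tau}\le\gamma.\qquad∎$$

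#### Step 3: Proof of part (a)

We use the loss $\mathbf 1_H$. Conclusion 1 follows from Lemma 1 or (3). The attacked loss is at least

$$\Pr(Y^*\in H)-\Pr(\operatorname{dist}(X,X^*)>h).$$

If $R\le c\rho$, then $R$ is at most $3c$ times one of the three terms of $\rho$. Step 1 handles the first term.

If $R\le3c\,\delta\sqrt d$, use the global experiment. Given $\theta,\theta^*$, couple each $X_i$ maximally with $X_i^*$. This does not affect Lemma 1. By (F2), $\mathbb E\operatorname{dist}(X,X^*)\le n\sigma\sqrt d\le\gamma h$ for small $c$.

If $R\le3c\sqrt{\delta d\min\{1,d/n\}}$, use the local experiment with $k=\gamma h$. Again $\mathbb E\operatorname{dist}(X,X^*)\le\gamma h$. Lemma 2(i) applies because

$$\frac{d\sqrt k}{n\sqrt{1+d/n}}\ge\sqrt{\tfrac12\gamma\,\delta d\min\{1,d/n\}}.$$

In both cases, Markov's inequality shows that the attacked loss is $1-O(\gamma)$.

#### Step 4: Planting the outputs of $M$ rules

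Now let $M<\infty$, and put $N=\lceil M/\gamma\rceil$ and $p=\gamma^2$. We suppress $\omega$. Round the masses of $Q_x$ to numbers $m_x(y)/N$, where the $m_x(y)$ are nonnegative integers summing to $N$. This can be done without adding atoms and with total variation error at most $\gamma$.

Each output $y$ at input $x$ has a flag $\chi_x(y)\in\{\text{light},\text{heavy}\}$. All flags are light except in Steps 6 and 7. Represent the output distribution by a set of $N$ *tokens*,

$$T(x)=\{(y,\chi_x(y),i):\ 1\le i\le m_x(y)\}.$$

We call $y$ the *label* of such a token.

Let $V_1,V_2$ be independent random subsets of $\mathcal Y\times\{\text{light},\text{heavy}\}\times\mathbb N$. Each contains each token independently with probability $p$. Put $V=V_1\cup V_2$. Define $B\subseteq\mathcal Y$ by declaring $y\in B$ if, for some flag $\chi$ and some $m\ge1$, the set $V$ contains at least $\gamma m$ of the tokens $(y,\chi,1),\dots,(y,\chi,m)$.

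The maximal inequality for averages of nonnegative i.i.d. variables $Z_i$ says that $\Pr(\exists m:\frac1m\sum_{i\le m}Z_i\ge\gamma)\le\mathbb EZ_1/\gamma$. It gives $\Pr(y\in B)\le4\gamma$ for every $y$.

For part (b), the loss is

$$\ell=\mathbf 1_{H\cup B}.$$

Its distribution does not depend on the server. Since $B$ is independent of $Y$, conclusion 1 still holds.

For conclusion 2, we use the following observation.

> **(★)** If all but $\alpha N$ tokens of $T(x)$ belong to $V$ or have their label in $H$, then $Q_x(\ell)\ge1-\alpha-2\gamma$.

Indeed, for each $y\notin B$, at most $\gamma m_x(y)$ of its tokens in $T(x)$ belong to $V$. So at most $(\alpha+\gamma)N$ tokens have labels outside $H\cup B$. Rounding the masses costs another $\gamma$.

**Lemma 3 (Planting).** *Let $\mu$ be a probability measure on inputs, and let $G$ be a measurable set. Let $x\sim\mu$, and let $U$ be an independent random set containing each token independently with probability $p$. For every $t>0$,*

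$$\Pr\Big(x\in G\ \text{ and }\ \mu\{x'\in G:T(x')\subseteq U\cup T(x)\}<tp^N\Big)\le t.$$

*Proof.* Write $Z(U)=\mu\{x'\in G:T(x')\subseteq U\}$. For fixed $x$, the set $U\cup T(x)$ has the law of $U$ conditioned on $T(x)\subseteq U$. This event has probability $p^N$. The probability in the lemma therefore equals

$$p^{-N}\int_G\mathbb E\big[\mathbf 1\{T(x)\subseteq U\}\,\mathbf 1\{Z(U)<tp^N\}\big]\,d\mu(x)=p^{-N}\,\mathbb E\big[Z(U)\,\mathbf 1\{Z(U)<tp^N\}\big]\le t.\qquad∎$$

#### Step 5: Reaching the planted set

Put $K=\log(1/(\gamma p^N))$, so that $K\le C_2M$ for a constant $C_2$. Set

$$k=c_2h^2/M,\qquad c_2=\gamma^2/(32C_2).$$

Then $\sqrt{2kK}\le\gamma h/4$. The hypothesis of (b) becomes

$$r\le\frac{2c}{\sqrt{c_2}}\cdot\frac{d\sqrt k}{n}.\tag{5}$$

If $k>n/2$, use the global experiment, with $X$ and $X^*$ drawn independently given their means. Conditional on $(\omega,z)$, they are independent with a common law $\mu$. Let $F$ be $1$-Lipschitz for $\operatorname{dist}$. Given $\theta$, the variable $F(X)$ is $(n/4)$-subgaussian. By (F2), its conditional mean is $(n/2)$-Lipschitz in $\theta$. So (F4) applies with $v=(n+n^2\sigma^2)/4$. By (5), $v\le k$ when $c$ is small.

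If $k\le n/2$, use the local experiment. Condition on $\omega,\theta,I$ and the reports outside $I$. Again $X$ and $X^*$ are independent with a common law $\mu$. Now (F4) applies with $v=|I|/4$, whose mean is at most $k$.

In either case, condition also on $V_2$. Let $G$ be any set determined by the conditioning, and put

$$\mathcal E=\{x'\in G:\ T(x')\subseteq V_1\cup T(X^*)\}.$$

By Lemma 3, $\mu(\mathcal E)\ge e^{-K}$ except with probability $\Pr(X^*\notin G)+\gamma$. The input $X$ is conditionally independent of $(X^*,V_1)$. Thus (F4) and Jensen's inequality give

$$\mathbb E\big[\operatorname{dist}(X,\mathcal E);\ \mu(\mathcal E)\ge e^{-K}\big]\le\sqrt{2kK}\le\gamma h/4.$$

Consequently, except with probability $\Pr(X^*\notin G)+2\gamma$, there is an input $x'$ with

$$x'\in G,\qquad \operatorname{dist}(X,x')\le h/4,\qquad T(x')\subseteq V_1\cup T(X^*).\tag{6}$$

Take $G$ to be the whole input space. By (★), the attacked loss is at least $1-\Pr(Y^*\notin H)-O(\gamma)$. If $k>n/2$, Lemma 1 finishes the proof. If $k\le n/2$ and $n\ge d$, then (5) and Lemma 2(i) finish it.

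#### Step 6: Outputs that depend strongly on one client

It remains to treat the local experiment with $M\le h/\sqrt L$. Since $\delta\le1/4$, we have $M\le3h/4$. Also,

$$M\log(en/M)=M\big(L+\log(h/M)\big)\le2h^2/M.\tag{7}$$

Let $\zeta=\gamma p^N(en/M)^{-M}$. By (7), we can choose $b=b(\gamma)\ge1$ so that

$$2M^2e^{-b^2k/2}<\zeta.\tag{8}$$

Fix $\omega$ and $\theta$. Flag $y$ as *heavy at $x$* if $\|y-\theta\|\le r$ and some index $i$ satisfies

$$|\langle y-\theta,x_i-\theta\rangle|>b\sqrt k\,r.\tag{9}$$

The first such index is its *pivot*. Let $J(x)$ be the set of pivots of the heavy labels in $T(x)$, so $|J(x)|\le M$. Let $T_{\rm light}(x)$ be the set of light tokens in $T(x)$.

Define $\mathcal E_2(x)$ to be the set of inputs $x''$ that agree with $x$ outside $J(x)$ and satisfy

$$J(x'')=J(x),\qquad T(x'')\subseteq V_2\cup T(x).$$

Measure this set by drawing the reports in $J(x)$ independently from $\mathcal N(\theta,I_d)$. Let $G$ be the set of $x$ for which its measure is at least $\zeta$. This set depends only on $(\omega,\theta,V_2)$.

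**Lemma 4.** *We have $\Pr(X^*\notin G)\le\gamma$. For each $x\in G$, there is $x''$ with $\operatorname{dist}(x,x'')\le M$ and $T(x'')\subseteq V_2\cup T_{\rm light}(x)$.*

*Proof.* Fix $J\subseteq[n]$ with $|J|\le M$, and condition on the reports of $X^*$ outside $J$. Apply Lemma 3 to the set $\{x:J(x)=J\}$, with $U=V_2$ and $t=\gamma(en/M)^{-M}$. This gives $\Pr(J(X^*)=J,\ X^*\notin G)\le t$. There are at most $(en/M)^M$ choices of $J$, which proves the first claim.

Now fix $x\in G$ and redraw its reports in $J(x)$. Consider the event that some redrawn report satisfies (9) for some label $y$ of $T(x)$ with $\|y-\theta\|\le r$. Its probability is at most $2M^2e^{-b^2k/2}$. By (8), some $x''\in\mathcal E_2(x)$ avoids this event.

Every heavy label of $T(x'')$ has its pivot in $J(x'')=J(x)$, so it cannot be a label of $T(x)$. Hence all heavy tokens of $T(x'')$ lie in $V_2$. Its light tokens lie in $V_2\cup T_{\rm light}(x)$, because the flag is part of the token. ∎

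#### Step 7: Combining the two modifications

Apply (6) with the flags and the set $G$ of Step 6. With probability at least $1-3\gamma$, we obtain $x'\in G$. Lemma 4 applied to $x'$ gives $x''$ with

$$\operatorname{dist}(X,x'')\le h/4+M\le h,\qquad T(x'')\subseteq V\cup T_{\rm light}(X^*).$$

By (★), the attacked loss is at least

$$1-O(\gamma)-\Pr(Y^*\notin H\text{ and }Y^*\text{ is light at }X^*).$$

On the last event, $\|Y^*-\theta\|\le r$, and therefore $\max_i|a_i|\le b\sqrt k$. For small $c$, (5) and Lemma 2(ii) bound its probability by $O(\gamma)$.

The constants were chosen in the order $\gamma,c_2,b,c$. This proves Theorem 1. ∎

### B.2 Proof of Theorem 2

For (a), we analyze Algorithm 1.

#### Step 1: Honest inputs are regular

There are at most $(en/(2h))^{2h}\le e^{2hL}$ sets $D$ with $|D|\le2h$. Each $S_D(X)$ is a centered Gaussian vector with covariance at most $2hI_d$. The expected maximum of $m$ centered $v$-subgaussian variables is at most $\sqrt{2v\log m}$. Apply this first to the variables $\pm\langle S_D(X),g\rangle$, conditionally on $g$, and then to the centered norms. We obtain

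$$\mathbb EF_X(g)\le4h\sqrt{dL}=\gamma\kappa_1,\qquad \mathbb E\max_D\|S_D(X)\|\le\sqrt{2h}\,(\sqrt d+2\sqrt{hL})=\gamma\kappa_2.$$

Thus $X$ is regular with probability at least $1-2\gamma$. Fix a regular input $x$. By Markov's inequality, $z\sim q_x$ is compatible with $x$ with probability at least $1-\gamma^2$.

#### Step 2: One envelope covers all attacks

Write $z=\bar x+sg$, and put

$$W(g)=\frac{2}{ns}\left(\frac{\kappa_1}{\gamma^2}+F_x(g)\right)+\frac{2\kappa_2^2}{(ns)^2}.$$

**Lemma 5.** *For every $x'$ with $\operatorname{dist}(x,x')\le h$,*

$$q_x(z)\,\mathbf 1\{z\text{ compatible with }x\}\ \le\ f_{x'}(z)\ \le\ q_x(z)e^{W(g)}.$$

*For every $\eta>0$, a sufficiently large $C_0=C_0(\gamma,\eta)$ gives $\mathbb Ee^{2W(g)}\le e^{\eta M}$.*

*Proof.* For the lower bound, take $u=x$ in the definition of $f_{x'}$.

For the upper bound, let $u$ be any input allowed in that definition. It differs from $x$ on a set $D$ of size $m\le2h\le n/2$. Put $v=\bar u-\bar x$. Summing $u_i-x_i$ over $D$ gives

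$$(n-m)v=S_D(u)-S_D(x).$$

Also, $2z-\bar x-\bar u=2(z-\bar u)+v=2(z-\bar x)-v$. Therefore

$$\begin{aligned}
2s^2\log\frac{q_u(z)}{q_x(z)}
&=\langle v,\,2z-\bar x-\bar u\rangle\\
&=\frac{2\langle S_D(u),z-\bar u\rangle-2\langle S_D(x),z-\bar x\rangle}{n-m}+\frac{\|S_D(u)\|^2-\|S_D(x)\|^2}{(n-m)^2}.
\end{aligned}$$

Compatibility bounds the first inner product in the numerator by $s\kappa_1/\gamma^2$. The second has absolute value at most $sF_x(g)$. Regularity gives $\|S_D(u)\|<\kappa_2$. Since $n-m\ge n/2$, the logarithm is at most $W(g)$.

The function $F_x$ is $\kappa_2$-Lipschitz and has mean below $\kappa_1$. By (F3),

$$\log\mathbb Ee^{2W}\le\frac{8\kappa_1}{\gamma^2ns}+\frac{12\kappa_2^2}{(ns)^2}.$$

Finally, $ns=C_0h\sqrt{dL}/M$ and $M\le\min\{h,d\}$ give

$$\frac{\kappa_1}{ns}=\frac{4M}{\gamma C_0},\qquad \frac{\kappa_2^2}{(ns)^2}\le\frac{4M^2}{\gamma^2C_0^2}\left(\frac1{hL}+\frac4d\right)\le\frac{20M}{\gamma^2C_0^2}.\qquad∎$$

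Consider two regions of the Poisson process:

$$\mathcal A^-=\{t\le q_x(z)/\gamma,\ z\text{ compatible with }x\},\qquad \mathcal A^+=\{t\le q_x(z)e^{W(g)}/\gamma\}.$$

The intensity of $\mathcal A^-$ is at least $(1-\gamma^2)/\gamma$, so it contains a point with probability at least $1-\gamma$. The intensity of $\mathcal A^+$ is at most $e^{\eta M/2}/\gamma$, so it almost surely contains finitely many points, with distinct values of $t$.

By Lemma 5, every attack leaves all points of $\mathcal A^-$ accepted and causes no point outside $\mathcal A^+$ to be accepted. Thus, when $\mathcal A^-$ contains a point, every attack results in the selection of a point of $\mathcal A^+$.

#### Step 3: No reachable center helps the attackers

Fix a loss $\ell$. A selected point gives average loss

$$\Phi=\frac1M\sum_{j=1}^M\ell\big(\bar x+sg+s\sqrt M\,\xi_j\big).$$

Let $\bar\ell=\mathbb E\Phi$ when $g,\xi_1,\dots,\xi_M$ are independent standard Gaussian vectors. Given $g$, the variable $\Phi$ is $1/(4M)$-subgaussian. By (F2), $\mathbb E[\Phi\mid g]$ is $1/(2\sqrt M)$-Lipschitz in $g$. So $\Phi$ is $1/(2M)$-subgaussian, and

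$$\Pr(|\Phi-\bar\ell|>\gamma)\le2e^{-\gamma^2M}.$$

Choose $M_0=M_0(\gamma)$ with $\sqrt2\,e^{-\gamma^2M_0/4}\le\gamma^2$. Then choose $0<\eta\le\gamma^2/2$ with $e^{\eta M_0/2}\le1+\gamma^2$, and take $C_0$ from Lemma 5.

*Case $M\ge M_0$.* By Cauchy–Schwarz, the expected number of points of $\mathcal A^+$ with $|\Phi-\bar\ell|>\gamma$ is

$$\gamma^{-1}\,\mathbb E\big[e^W\mathbf 1\{|\Phi-\bar\ell|>\gamma\}\big]\le\gamma^{-1}\sqrt2\,e^{(\eta-\gamma^2)M/2}\le\gamma.$$

With probability at least $1-2\gamma$, every attack, including the empty one, therefore gives a loss within $\gamma$ of $\bar\ell$.

*Case $M<M_0$.* The intensity of $\mathcal A^+\setminus\mathcal A^-$ is at most $(e^{\eta M/2}-1+\gamma^2)/\gamma\le2\gamma$. With probability at least $1-3\gamma$, this region has no point and $\mathcal A^-$ has one. Then no attack changes the selected point.

In both cases, the negative impact is $O(\gamma)$.

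#### Step 4: Accuracy

Apply Step 3 to $\ell(y)=\mathbf 1\{\|y-\bar x\|>s\sqrt{2Md}/\gamma\}$. Markov's inequality gives $\bar\ell\le\gamma^2$.

For $M\ge M_0$, the clean loss is therefore $O(\gamma)$. For $M<M_0$, the selected point lies in $\mathcal A^-$ except with probability $3\gamma$. The expected sum of $\Phi$ over the points of $\mathcal A^-$ is at most $\bar\ell/\gamma\le\gamma$, so the clean loss is again $O(\gamma)$.

Together with (F1), this shows that, with probability $1-O(\gamma)$,

$$\|Y-\theta\|\le\sqrt{\frac d{\gamma n}}+\frac{s\sqrt{2Md}}\gamma\le C\left(\sqrt{d/n}+\sqrt L\,\frac{\delta d}{\sqrt M}\right).$$

Taking $\gamma$ to be a small multiple of $\beta$ proves (a).

For (b), form $M=\lceil h/\beta\rceil$ disjoint groups, each of size $\lfloor n/M\rfloor\ge\beta/(4\delta)$. Rule $j$ returns the mean of group $j$. An attack changes at most $h$ outputs, so its impact is at most $h/M\le\beta$. By Markov's inequality, the failure probability at radius $2\sqrt{\delta d}/\beta$ is at most $\beta$. ∎

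### B.3 Proofs of Theorem 3 and Corollary 4

**Lower bounds.** Choose $\gamma<(1-2\beta)/2$. If an $(R,\beta)$-safe $M$-rule server existed under either hypothesis of Theorem 1, its attacked loss would be at least $1-\gamma$ and at most $2\beta+\gamma$. This is impossible. Hence $R_M\ge c\rho$ always, and $R_M\ge c\,\delta d/\sqrt M$ in the stated range.

**Upper bounds.** If $n\ge d$, then $\rho$ is within a factor of two of

$$\sqrt{d/n}+\frac{\delta d}{\sqrt{\min\{h,d\}}}.$$

Theorem 2(a), with $\min\{M,h,d\}$ rules, gives all the claims.

If $n<d$, then $\min\{h,d\}=h$, so Theorem 2(a) covers $M\le h/\sqrt L$. In this case $\rho\ge\sqrt{\delta d}$, so Theorem 2(b) covers $M\ge\lceil h/\beta\rceil$, including $M=\infty$. This proves Theorem 3. ∎

**The corollary.** Use the server of Theorem 2(b) with $\beta=\gamma/3$ and $R=C\sqrt{\delta d}$. If $M\le c\min\{n,d\}$ for a small enough $c=c(\gamma,\delta)$, then $M\le h/\sqrt L$, and hypothesis (b) of Theorem 1 holds with parameter $\gamma/3$.

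On the resulting distribution, this server has clean loss at most $2\gamma/3$, and hence attacked loss at most $\gamma$. Every $M$-rule server has attacked loss at least $1-\gamma/3$. ∎
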